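\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tot}[1]{\left\langle #1\right\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\begin{document}
\title{How Much Can an Extra Cache Hurt? Square-Root and Logarithmic Laws for a Cascade of Large LRU Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache placed in front of another one hides its hits from it. Under LRU replacement the second cache then loses track of the items in heaviest use, and the cascade may send more requests to the origin than the second cache would send on its own. This paper determines how many more.

The main results concern independent renewal request streams from finitely many classes, in the limit where the catalogue and the caches grow in proportion. First, a smaller cache in front of a larger one multiplies the origin load by at most $\frac12+\sqrt{R-3/4}$, where $R$ is the ratio of their stand-alone miss rates. Second, if inter-request times have non-increasing hazard rates, as with Poisson or hyper-exponential traffic, the factor is at most $1+W(R-1)\sim\ln R$, where $W$ is Lambert's function. Both curves are best possible. Third, a cascade of any depth has miss ratio at most $\sqrt{5\mu}$, where $\mu$ is the stand-alone miss ratio of its largest cache, and the best constant as $\mu\to0$ is $\sqrt2$. For arbitrary request sequences these laws fail. There, a front cache of $a$ slots can multiply the origin load by $a$, and by no more.
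\end{abstract}

\section{Introduction}

In a cascade of caches, a request travels from one cache to the next until it finds its item, and it reaches the origin server if it finds none. Every cache visited keeps a copy. A cache that follows the Least Recently Used (LRU) policy makes room by dropping the item for which it has gone longest without seeing a request.

A single LRU cache never misses more when it is given more memory \cite{Mat70}. Memory added as a separate cache in front is another matter. While the front cache serves an item, the cache behind it sees no requests for that item and lets its copy age. By the time the front cache drops the item, the other copy may be gone too. The origin then receives a request that it would have been spared without the front cache.

We ask how large this effect can be. The question arises whenever a cache is added on the user side of an existing one, as happens with browser and edge caches, and at every hop of an information centric network.

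The model of Bianchi, Blefari Melazzi, Caponi and Detti \cite{Bia13} suggests where to look. For renewal traffic it writes the time between two misses as one long inter-request time plus a geometric number of short ones. That geometric sum is the part of the item's history which the next cache does not see. We show that it is too irregular to do unlimited harm, whatever the inter-request distributions and the popularities.

Our contributions are as follows; i)--iii) hold for independent renewal streams in the large-cache limit of Section~\ref{s:not}.
i) For two caches, the smaller one first, we find the exact worst-case growth of the origin load as a function of the ratio $R$ of their stand-alone miss rates. It is of order $\sqrt R$.
ii) We find the exact worst case under non-increasing hazard rates. It is of order $\ln R$, and Poisson traffic already approaches it. Moreover, under Poisson traffic with unequal rates, \emph{every} sufficiently small front cache increases the origin load.
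iii) We prove a square-root law whose constant does not depend on the number, the sizes or the order of the caches, and we find the best such constant for small miss ratios.
iv) For finite caches and arbitrary request sequences we prove a linear bound, which is tight when the back cache is at least twice as large as the front one.

\section{Related Work}

We confine this account to cascade models and to comparisons of a hierarchy with a single cache. The characteristic time description of LRU is due to Fagin \cite{Fag77} and to Che, Tung and Wang \cite{Che02}. It is asymptotically exact for one cache with independent stationary streams \cite{Jia18}, and it has been analyzed for a tandem under shot noise traffic \cite{Leo17}. The miss stream of a timer cache with renewal input is derived in \cite{Fof12,Bia13,Ber14}, and \cite{Gar16} approximates more general networks. These works evaluate a given system under given traffic. They do not bound, over all traffic, the loss caused by a front cache.

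The mechanism itself is familiar in processor design, where it causes violations of inclusion and premature evictions \cite{Bae88,Jal10}. Simulations there indicate that a hierarchy misses about as often as its last cache would alone, provided that this cache is much the larger \cite{Prz89}. Proposition~\ref{p:irm} shows that this rule can fail by any factor even under the Independent Reference Model (IRM). Belady's anomaly \cite{Bel69} is a different phenomenon, which concerns a single FIFO cache.

We know of two earlier bounds on the loss. One is the trivial factor $R$. The other follows from the theorem of Sleator and Tarjan \cite{Sle85}: an LRU cache of $b$ slots, fed with any subsequence of the requests, misses at most $b/(b-h+1)$ times as often as an optimal cache of $h\le b$ slots fed with all of them, up to an additive constant. At equal sizes this factor is $b$, which gives nothing in the large-cache limit. The probabilistic tools that we borrow are credited where they are used.

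\section{Model}

After recalling the model, we derive one inequality from the fact that a cache has the same size wherever it is placed. We apply it to two caches, then to two caches with non-increasing hazard rates, then to any number of caches. Arbitrary sequences come last. The longer derivations and the extremal examples are in the Appendix.

\subsection{Assumptions and Notation}\label{s:not}

Requests enter at cache $1$, and a miss at cache $j$ is passed at once to cache $j+1$. Items have unit size. A request hits in a cache of $c$ slots if and only if its item has reached that cache before and fewer than $c$ other items have reached it since.

An \emph{instance} consists of finitely many item classes $x$, with weights $w_x>0$, and finitely many cache sizes $C_j\in(0,\sum_xw_x)$. Each class has an inter-request time $T$ with a density $f$, finite mean $1/\lambda$ and unbounded support. We omit the class index and write $\tot{\phi}=\sum_xw_x\phi_x$. The \emph{system of scale $n$} has $\lfloor nw_x\rfloor$ items of class $x$, requested according to independent stationary renewal processes on the real line, and caches of $\lfloor nC_j\rfloor$ slots.

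The model of \cite{Bia13} replaces cache $j$ by a timer $t_j$: a request hits if its item reached the cache during the preceding $t_j$ time units. Let $T_j$ be the gap between requests for an item that leave cache $j$, and $\lambda_j$ their rate, with $T_0=T$. Put
\begin{equation}
m_j(s)=\lambda_jP(T_j>s),\qquad v_j(s)=\lambda_jE[(T_j-s)^+]=\int_s^\infty m_j(u)\,\dd u ,
\end{equation}
and $m=m_0$, $v=v_0$. Thus $v_j(s)$ is the probability that no request for the item leaves cache $j$ in a given window of length $s$. The characteristic time $t_j$ is the unique solution of
\begin{equation}\label{e:size}
\tot{1-v_{j-1}(t_j)}=C_j .
\end{equation}
With $H_j=P(T_{j-1}\le t_j)<1$, the miss stream is a renewal process of rate $\lambda_j=\lambda_{j-1}(1-H_j)$, and
\begin{equation}\label{e:miss}
T_j\overset{d}{=}(T_{j-1}\mid T_{j-1}>t_j)+B_j .
\end{equation}
The two terms are independent. The \emph{hidden run} $B_j$ is the sum of $K_j$ independent copies of $(T_{j-1}\mid T_{j-1}\le t_j)$, where $P(K_j=k)=(1-H_j)H_j^k$.

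The next statement is a routine extension of the limit theorems cited above. We prove it in the Appendix, because it makes our bounds statements about true LRU caches.

\begin{proposition}\label{p:limit}
For every instance and every $j$, the miss rate of LRU cache $j$ in the system of scale $n$, divided by $n$, tends to $\tot{\lambda_j}$ as $n\to\infty$.
\end{proposition}

All rates below are these limits. We write $\Lambda=\tot\lambda$ for the request rate and $\bar M$ for the rate of requests that reach the origin. We write $M$ for the miss rate that the \emph{largest cache would have on its own}; it is positive.

\subsection{A space budget for the extra misses}

Let cache $d+1$ be the first one of largest size. Later caches can only reduce $\bar M$, so we delete them, and we may assume $d\ge1$. Let $t=t_{d+1}$, and let $\tau$ be the characteristic time of the same cache on its own. Then
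\begin{equation}\label{e:same}
\bar M=\tot{m_d(t)},\qquad M=\tot{m(\tau)},\qquad \tot{v_d(t)}=\tot{v(\tau)} .
\end{equation}
Each stream is a subset of the previous one, so $v_j(s)$ is non-decreasing in $j$. It is strictly decreasing in $s$. Hence $\delta=t-\tau\ge0$. Also $t>t_j$ for all $j\le d$, since $t\le t_j$ would give $C_{d+1}\le C_j$ by (\ref{e:size}).

Take $T,B_1,\dots,B_d$ independent, and put
\[
B=B_1+\dots+B_d,\qquad \cA=\{T+B_1+\dots+B_{j-1}>t_j\ \text{ for } j=1,\dots,d\}.
\]
By (\ref{e:miss}), $\lambda_jE[\phi(T_j)]=\lambda_{j-1}E[\phi(T_{j-1}+B_j);T_{j-1}>t_j]$ for every $\phi\ge0$. Induction gives
\begin{equation}\label{e:rep}
\lambda_dE[\phi(T_d)]=\lambda E[\phi(T+B);\cA].
\end{equation}
The extra misses correspond to the event
\[
\cG=\cA\cap\{T\le\tau\}\cap\{T+B>t\}.
\]

\begin{lemma}\label{l:budget}
For each class, $m_d(t)-m(\tau)\le\lambda P(\cG)$. Moreover,
\begin{equation}\label{e:budget}
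\tot{\lambda E[T+B-t;\cG]}\le\tot{v_d(t)-v(t)}\le\delta M .
\end{equation}
\end{lemma}
\begin{proof}
The first claim is (\ref{e:rep}) with $\phi(s)=1_{\{s>t\}}$. The event $\{T>t\}$ lies in $\cA$ and is disjoint from $\cG$. So (\ref{e:rep}) with $\phi(s)=(s-t)^+$ gives $v_d(t)\ge\lambda E[T+B-t;\cG]+v(t)$. Finally, by (\ref{e:same}), $\tot{v_d(t)-v(t)}=\int_\tau^t\tot{m(s)}\dd s\le\delta M$.
\end{proof}

Before each extra miss, the item has been absent from the last cache for a time $T+B-t$. The lemma limits the total space freed in this way. Extra misses can therefore be numerous only if hidden runs overshoot their threshold by very little.

If $\delta=0$, then $P(\cG)=0$ for every class, and $\bar M\le M$. In proving upper bounds we thus assume $\delta>0$.

\subsection{Two caches with renewal input}

For two caches with $C_1<C_2$ we have $d=1$ and $t_1<\tau$. Let $M_1=\tot{m(t_1)}$ be the miss rate of the first cache, and let $R=M_1/M\ge1$.

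\begin{theorem}\label{t:ren}
Every instance with two caches and $C_1<C_2$ satisfies
\begin{equation}\label{e:ren}
\frac{\bar M}{M}\le\frac12+\sqrt{R-\frac34}\,.
\end{equation}
Every point of this curve with $R>1$ is a limit of pairs $(R,\bar M/M)$ of instances, which can be chosen with $C_1/C_2\to0$.
\end{theorem}
\begin{proof}[Proof of the bound]
Once a partial sum of $B$ exceeds $a$, the remaining terms form an independent copy of $B$. Hence $P(B>a+b)\ge P(B>a)P(B>b)$, a known property of geometric sums \cite{Bro90}.

Condition on $T\in(t_1,\tau]$, and put $u=t-T\ge\delta$ and $p=P(B>u)<1$. Then
\[
E[(B-u)^+]=\int_u^\infty P(B>s)\,\dd s\ge u\sum_{k\ge2}P(B>ku)\ge\delta\,\frac{p^2}{1-p}.
\]
Integrate over classes and over $T\in(t_1,\tau]$ against $w\lambda f(T)\dd T$. This measure has mass $M_1-M$, and the integral of $p$ is $Y=\tot{\lambda P(\cG)}\ge\bar M-M$. We may assume $Y>0$. By (\ref{e:budget}) and the convexity of $p^2/(1-p)$,
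\[
M\ge\frac{Y^2}{M_1-M-Y}.
\]
So $z=Y/M$ satisfies $z(1+z)\le R-1$. Since $\bar M/M\le1+z$, this gives (\ref{e:ren}).
\end{proof}

Since (\ref{e:ren}) implies $\bar M\le M/2+\sqrt{M_1M}$, the tandem is never much worse than the geometric mean of its two members.

\subsection{Two caches with non-increasing hazard rates}

Write $\bar F(s)=P(T>s)$. Bursty traffic is often modeled by a non-increasing hazard rate $f/\bar F$. Examples are the exponential and hyper-exponential laws, and the Weibull and gamma laws of shape below one. Let $W$ be the inverse of $z\mapsto ze^z$ on $[0,\infty)$.

\begin{theorem}\label{t:dfr}
Every instance with two caches, $C_1<C_2$ and non-increasing hazard rates satisfies
\begin{equation}\label{e:dfr}
\frac{\bar M}{M}\le1+W(R-1).
\end{equation}
Every point of this curve with $R>1$ is a limit of pairs $(R,\bar M/M)$ of instances with two Poisson classes.
\end{theorem}

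Here $0<H_1<1$, so each class has a unique $\kappa>0$ with $\int_0^{t_1}e^{\kappa a}f(a)\,\dd a=1$. This one exponent controls both how rare the extra misses are and how much space they free. Part (a) below is Lundberg's inequality from ruin theory; both parts are proved in the Appendix.

\begin{lemma}\label{l:dfr}
For a class with non-increasing hazard rate and all $s>0$,
\[
\text{(a)}\quad P(B_1>s)\le e^{-\kappa s},\qquad\quad
\text{(b)}\quad m_1(s)-m(s)\le\kappa\,\bigl(v_1(s)-v(s)\bigr).
\]
\end{lemma}

\begin{proof}[Proof of the bound in Theorem~\ref{t:dfr}]
For each class put $y=(m_1(t)-m(\tau))^+$ and $\theta=\kappa\delta$. Let $Y=\tot y\ge\bar M-M$, and assume $Y>0$.

Lemma~\ref{l:budget} and (a) give $y\le(m(t_1)-m(\tau))e^{-\theta}$. Since $m(\tau)\ge m(t)$, part (b) gives $y\le\kappa(v_1(t)-v(t))$. Summing over classes and using (\ref{e:budget}),
\[
\tot{ye^\theta}\le M_1-M,\qquad \tot{y/\theta}\le M .
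\]
Apply Jensen's inequality with the probability weights $w_xy_x/Y$. By the second inequality the mean of $\theta$ is at least $z=Y/M$. By the first, $Ye^z\le M_1-M$. Thus $ze^z\le R-1$.
\end{proof}

Poisson streams form the continuous-time IRM. Even in this case, the loss is not confined to special popularity laws or to caches of similar size.

\begin{proposition}\label{p:irm}
Consider two caches and Poisson classes.

(a) Fix the classes and $C_2$, and put $\sigma_k=\tot{\lambda^ke^{-\lambda\tau}}$. As $C_1\to0$,
\[
\bar M-M=\frac{t_1^2}{2}\left(\sigma_3-\frac{\sigma_2^2}{\sigma_1}\right)+O(t_1^3).
\]
If two classes have different rates, then $\bar M>M$ for all sufficiently small $C_1>0$.

(b) There are instances with three classes in which $C_1/C_2$ is arbitrarily small and $\bar M/M$ is arbitrarily large.
\end{proposition}

\subsection{Cascades of any depth}

With $d$ caches in front, $B$ is a sum of $d$ independent hidden runs. Such a sum might be expected to concentrate, so that the exponent in Theorem~\ref{t:ren} would deteriorate with depth. In terms of miss ratios, only the constant does. Put $\mu=M/\Lambda$ and $\bar\mu=\bar M/\Lambda$. For two caches, (\ref{e:ren}) and $M_1\le\Lambda$ give $\bar\mu\le\sqrt\mu+\mu/2$.

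\begin{theorem}\label{t:deep}
Every instance, with any number of caches of any sizes and in any order, satisfies
\begin{equation}\label{e:deep}
\bar\mu\le\mu+2\sqrt{\mu(1-\mu)}\le\sqrt{5\mu}
\qquad\text{and}\qquad
\bar\mu\le\sqrt{2\mu}+600\,\mu^{2/3}.
\end{equation}
There is a sequence of instances with $\mu\to0$ and $\bar\mu/\sqrt\mu\to\sqrt2$.
\end{theorem}

The reason is that all the hidden runs draw on one measure, fixed by the input. Let $f_j$ be the density of $T_j$, let $g_j=f_{j-1}1_{[0,t_j]}$, and let hats denote Laplace transforms. From (\ref{e:miss}),
\[
E[e^{-sB_j}]=\frac{1-\hat g_j(0)}{1-\hat g_j(s)},\qquad
1-\hat f_j=\frac{1-\hat f_{j-1}}{1-\hat g_j}.
\]
We take logarithms, a device used for a related coalescence recursion in \cite{Fag12}. The first identity shows that $B_j$ is the sum of the points of a Poisson process with finite intensity $\nu_j=\sum_{k\ge1}g_j^{*k}/k$. The second shows that $\nu_j=\sum_kf_{j-1}^{*k}/k-\sum_kf_j^{*k}/k$. Therefore
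\[
\nu:=\nu_1+\dots+\nu_d\le\sum_{k\ge1}f^{*k}/k .
\]
Let $X_1,X_2,\dots$ be independent copies of $T$, with partial sums $\Sigma_k$. By symmetry, for every $b>0$,
\begin{equation}\label{e:levy}
\int_0^by\,\nu(\dd y)\le\sum_k\frac{E[\Sigma_k;\Sigma_k\le b]}{k}=E\Bigl[\sum_kX_k1_{\{\Sigma_k\le b\}}\Bigr]\le b .
\end{equation}
This bound does not involve $d$. The next lemma, proved in the Appendix, turns it into a bound on overshoots. A set of point configurations is \emph{increasing} if it is closed under adding points.

\begin{lemma}\label{l:over}
Consider a finite Poisson process whose points carry a positive size and a label. Suppose that the intensity $\nu$ of the sizes has a density and that $\int_0^by\,\nu(\dd y)\le b$ for all $b>0$. Let $B$ be the sum of the sizes, let $u>0$, and let $G\subset\{B>u\}$ be increasing. Put $p=P(G)$ and $\Gamma=E[B-u;G]/u$. Then $\Gamma\ge p^2/4$, and for $0<\epsilon\le1/2$,
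\[
\Gamma\ge\min\left\{\frac{(1-\epsilon)p^2}{2},\ \frac{\epsilon^2p}{576}\right\}.
\]
\end{lemma}

\begin{proof}[Proof of the bounds in Theorem~\ref{t:deep}]
Superpose the $d$ Poisson processes, labeling each point by its cache. Given $T\le\tau$, the event $\cG$ is increasing and lies in $\{B>u\}$, where $u=t-T\ge\delta$. So Lemma~\ref{l:over} applies.

Integrate over classes and over $T\in(0,\tau]$ against $w\lambda f(T)\dd T/\Lambda$, a measure of mass $1-\mu$. Lemma~\ref{l:budget} gives $\int p\ge\bar\mu-\mu$ and $\int\Gamma\le\mu$. From $p\le2\sqrt\Gamma$ and the Cauchy--Schwarz inequality, $\bar\mu-\mu\le2\sqrt{\mu(1-\mu)}$. Since $\sqrt\mu+2\sqrt{1-\mu}\le\sqrt5$, the first claim follows.

Likewise, $p\le\sqrt{2\Gamma/(1-\epsilon)}+576\,\Gamma/\epsilon^2$ and $(1-\epsilon)^{-1/2}\le1+\epsilon$ give
\[
\bar\mu\le\mu+(1+\epsilon)\sqrt{2\mu}+576\,\mu/\epsilon^2 .
\]
If $\mu\le1/64$, take $\epsilon=\mu^{1/6}$. Otherwise the second bound in (\ref{e:deep}) exceeds one.
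\end{proof}

\subsection{Arbitrary request sequences}

We now drop both the renewal assumption and the limit $n\to\infty$.

\begin{theorem}\label{t:det}
Let a cascade of LRU caches with $a\ge1$ slots in total be followed by an LRU cache of $b$ slots. For a finite request sequence, let $\bar Q$ be the number of requests that reach the origin, and let $Q_h$ be the number of misses of a single LRU cache of $h\le b$ slots. All caches start empty. Then
\begin{equation}\label{e:det}
\bar Q\le\left(1+\frac{a-1}{b-h+1}\right)Q_h .
\end{equation}
In particular $\bar Q\le aQ_b$. If $2h\ge b+2a-1$, the factor is best possible, already for a single front cache.
\end{theorem}
\begin{proof}[Proof of the bound]
\emph{Mark} a request if it is the last one for its item, or if at least $h$ other items are requested before the next one for its item. For each item, marked requests and misses of the $h$-slot cache are equally many. So there are $Q_h$ marks.

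Call a request \emph{extra} if it reaches the origin but hits in the $h$-slot cache. Take an extra request, for item $i$ at time $s_3$. Let $s_1$ be the previous time that $i$ reached the last cache, and let $s_2\ge s_1$ be the time of the previous request for $i$. At least $b$ other items are requested in $(s_1,s_3)$. List them as $i_1,i_2,\dots$ by their last request in that interval, latest first. At most $h-1$ of them are requested after $s_2$. For $h\le k\le b$, that last request for $i_k$ therefore lies in $(s_1,s_2)$. It is followed by $i_1,\dots,i_{k-1}$ and $i$ before $i_k$ recurs, so it is marked. Hence $(s_1,s_2)$ contains at least $b-h+1$ marked requests for other items. Charge the extra request to each of them.

All requests for $i$ in $(s_1,s_2]$ hit in the front caches, so $i$ is stored there throughout $(s_1,s_2)$. The intervals of different extra requests for $i$ are disjoint. Just after a marked request, the front caches hold its item and at most $a-1$ others. So each mark is charged at most $a-1$ times, and there are at most $(a-1)Q_h/(b-h+1)$ extra requests.
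\end{proof}

For $a<h$ the factor in (\ref{e:det}) is smaller than the factor $b/(b-h+1)$ obtained from \cite{Sle85}. For $h=b=2a-1$ and $a\ge2$, the extremal sequence of the Appendix has long-run miss ratio $1/(2a-1)$ in the large cache alone and $a/(2a-1)>1/2$ in the tandem, whose second cache has no hits at all. Thus the trivial factor $R$ is attained, and a small stand-alone miss ratio guarantees nothing like (\ref{e:deep}).

\section{Numerical Results}

The figures in this section are evaluations of formulas, not simulations, and no proof depends on them. Table~\ref{tab} compares the three traffic models. With $z=\bar M/M-1$, the worst cases are the solutions of $ze^z=R-1$, of $z(1+z)=R-1$ and of $z=R-1$.

\begin{table}[ht]
\centering
\caption{Worst-case factor by which a smaller front cache multiplies the origin load}\label{tab}
\begin{tabular}{r|ccc}
$R$ & Poisson, or non-increasing hazard rate & Renewal & Arbitrary sequence\\ \hline
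2 & 1.57 & 1.62 & 2\\
10 & 2.68 & 3.54 & 10\\
100 & 4.38 & 10.46 & 100\\
1000 & 6.25 & 32.11 & 1000
\end{tabular}
\end{table}

Moderate parameters come close to the Poisson curve. Take $n$ items of rate $100$, and a long tail of rarely requested items of total rate $0.0153\,n$. A cache of about $1.0031\,n$ slots has $\tau=0.2$ and misses essentially only the tail. Now put a cache of about $0.9907\,n$ slots in front of it. Then $t_1=0.0461$ and $t=3$. Evaluating (\ref{e:poi}) below through its dominant pole, the popular items send $0.045\,n$ requests per unit time to the origin. Nearly doubling the memory has multiplied the origin load by $3.94$. Here $R\approx66$, and the bound (\ref{e:dfr}) is $4.06$.

We end with three remarks on scope: i) Theorems~\ref{t:ren}--\ref{t:deep} bound the limit $n\to\infty$ of each fixed instance, and we do not claim them at finite $n$; ii) the lognormal law used in \cite{Bia13} has a non-monotone hazard rate, so it is covered by Theorems~\ref{t:ren} and~\ref{t:deep} but not by Theorem~\ref{t:dfr}; iii) we do not know whether a logarithmic law holds at every depth under non-increasing hazard rates.

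\section*{Appendix}

{\bf\em Proof of Proposition~\ref{p:limit}}. Feed the LRU cascade and the timer cascade with the same requests. We claim that, for every bounded interval $I$ and every class, the probability that an item's two streams leaving cache $j$ differ on $I$ tends to zero. This is trivial for $j=0$. Assume it for $j-1$.

Count the distinct items that reach cache $j$ in a fixed interval of length $s$. By hypothesis, the counts in the two cascades differ by $o(n)$ in expectation. In the timer cascade the count is a sum of independent indicators. So the LRU count, divided by $n$, tends in probability to $\tot{1-v_{j-1}(s)}$. This function is strictly increasing and equals $C_j$ at $t_j$.

Fix $\epsilon\in(0,t_j)$, and apply this to the finitely many intervals near $I$ with endpoints in $(\epsilon/3)\mathbb Z$. With probability tending to one, every window of length $t_j-\epsilon$ ending in $I$ contains fewer than $\lfloor nC_j\rfloor$ items, and every such window of length $t_j+\epsilon$ contains more. Suppose also that the item's two input streams agree on $I$ and on the preceding $t_j+\epsilon$ time units. Then the two caches treat alike each of its requests in $I$ whose preceding gap lies outside $[t_j-\epsilon,t_j+\epsilon]$.

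In the timer cascade, the expected number of remaining requests is $|I|\lambda_{j-1}P(|T_{j-1}-t_j|\le\epsilon)$. This vanishes as $\epsilon\to0$, because $T_{j-1}$ has a density. The claim follows. Both miss counts are bounded by the item's number of requests in $I$, which is integrable and has a law independent of $n$. Hence the expected miss counts converge. \qed

\medskip
{\bf\em Proof of Lemma~\ref{l:dfr}}. (a) The process $e^{\kappa\Sigma_k}\prod_{i\le k}1_{\{X_i\le t_1\}}$ is a non-negative martingale of mean one. It exceeds $e^{\kappa s}$ at some step if $B_1>s$. The maximal inequality gives (a).

(b) Write $g=f1_{[0,t_1]}$, $S(s)=P(T_1>s)$ and $r=f/\bar F$. Conditioning on the first gap gives
\begin{equation}\label{e:S}
S=\bar F+g*S .
\end{equation}
We first show that the integrable function $Z=S'+\kappa S$ is non-negative. The argument is a continuous variant of Kaluza's for log-convex sequences \cite{Kal28}. Define
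\[
q(a)=\int_a^\infty e^{\kappa(b-a)}g(b)\,\dd b=e^{-\kappa a}\Bigl(1-\int_0^ae^{\kappa b}g(b)\,\dd b\Bigr).
\]
Then $q(0)=1$, $q\le\bar F$ on $[0,t_1]$, and $q=0$ beyond $t_1$. The function $\psi=-q'=\kappa q+g$ is a probability density. It satisfies $\psi\ge rq$, because $g=r\bar F$ on $[0,t_1]$.

Taking transforms, $(s+\kappa)\hat q=1-\hat g$ and $(s+\kappa)\hat S=1+\hat Z$. So (\ref{e:S}) becomes $\bar F=q+Z*q$. Differentiating gives $Z=\psi-f+Z*\psi$ almost everywhere. Substitute $f(s)=r(s)(q+Z*q)(s)$ to obtain
\[
Z(s)=k(s,s)+\int_0^sk(s,a)Z(s-a)\,\dd a,\qquad k(s,a)=\psi(a)-r(s)q(a).
\]
Since $r$ is non-increasing, $0\le k(s,a)\le\psi(a)$ for $a\le s$. The negative part of $Z$ therefore satisfies $Z^-\le\psi*Z^-$, and so $Z^-\le\psi^{*i}*Z^-$ for all $i$. The mass of $\psi^{*i}$ on any bounded interval tends to zero. Hence $Z^-=0$ almost everywhere, and $e^{\kappa s}S(s)$ is non-decreasing.

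Now let $D=v_1-v$ and $\varphi(a)=\int_a^\infty g$. By (\ref{e:S}),
\[
D'=m-m_1=\lambda\bigl(\bar F-(1-H_1)S\bigr)=\lambda(H_1S-g*S)=\lambda(\varphi*S)' .
\]
As $D(0)=0$, we get
\begin{equation}\label{e:D}
D=\lambda\,\varphi*S .
\end{equation}
Thus $e^{\kappa s}D(s)=\lambda\int_0^se^{\kappa a}\varphi(a)\,e^{\kappa(s-a)}S(s-a)\,\dd a$ is non-decreasing. Since $D$ is continuously differentiable, $-D'\le\kappa D$, which is (b). \qed

\medskip
{\bf\em Proof of Lemma~\ref{l:over}}. The hypothesis on $\nu$ is invariant under scaling, so let $u=1$. We use the Mecke formula \cite[Thm.~4.1]{Las17}: for a Poisson process $\omega$ with finite intensity $\tilde\nu$ and $\phi\ge0$,
\[
E\sum_{\xi\in\omega}\phi(\xi,\omega\setminus\xi)=\int E[\phi(\xi,\omega)]\,\tilde\nu(\dd\xi).
\]

Reveal the points in order of increasing size; there are no ties. Let $\omega_y$ consist of the points of size below $y$, let $B^y$ be the sum of their sizes, and let $p(y)=P(\omega_y\in G)$. On $G$, exactly one point carries the revealed configuration into $G$. If it has size $y$, then $B^y>1-y$. The Mecke formula gives
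\[
p(b)=\int_0^b\pi(y)\,\nu(\dd y)\quad\text{with}\quad 0\le\pi(y)\le P(B^y>1-y).
\]
The points revealed after that one have total size at most $B-1$. By the Mecke formula again, $\Gamma\ge\int y\,p(y)\,\nu(\dd y)$. Consequently,
\begin{equation}\label{e:piv}
\pi(y)\le cy\ \text{ for all }y\quad\Longrightarrow\quad\Gamma\ge\frac1c\int p(y)\,\dd p(y)=\frac{p^2}{2c}.
\end{equation}
Since $E[B^y]\le y$, Markov's inequality gives $\pi(y)\le y/(1-y)\le2y$ for $y\le1/2$. For larger $y$, $\pi(y)\le1\le2y$. This proves $\Gamma\ge p^2/4$.

For the second bound put $\alpha=\nu([\epsilon/8,\infty))$. Suppose first that $\alpha\le1/8$. Then $P(B>\epsilon)\le\alpha+P(B^{\epsilon/8}>\epsilon)\le1/4$. There are three ranges of $y$.
\begin{itemize}
\item For $y\le1/4$, we use $\mathrm{Var}(B^y)=\int_0^ys^2\nu(\dd s)\le y^2$. It gives $\pi(y)\le E[(B^y)^2]/(1-y)^2\le2y^2/(1-y)^2\le y$.
\item For $1/4<y\le1-\epsilon$, we have $\pi(y)\le P(B>\epsilon)\le y$.
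\item For $y>1-\epsilon$, we have $\pi(y)\le1\le y/(1-\epsilon)$.
\end{itemize}
So (\ref{e:piv}) applies with $c=1/(1-\epsilon)$.

Suppose now that $\alpha>1/8$. Call a point $\xi$ \emph{spare} if $\omega\setminus\xi\in G$. If there is a spare point of size $y$, then $\omega\in G$ and $y\le B-1$, so $y/(1+y)\le(B-1)/B$. The sum of $y^2/(1+y)$ over the spare points is therefore at most $(B-1)1_G$. The Mecke formula gives
\[
\Gamma\ge p\int\frac{y^2}{1+y}\,\nu(\dd y)\ge p\cdot\frac18\cdot\frac{(\epsilon/8)^2}{9/8}=\frac{\epsilon^2p}{576}.
\]
This completes the proof. \qed

\medskip
{\bf\em Building an instance from its characteristic times}. Choose some classes, times $t_1,\dots,t_d<t$ and a time $\tau<t$, such that
\[
\ell=\frac{\tot{v_d(t)-v(\tau)}}{t-\tau}>0 .
\]
Add a Poisson class of rate $\epsilon$. A request with no predecessor within time $t$ misses in every cache. So this class has $\epsilon e^{-\epsilon t}\le m_j(s)\le\epsilon$ for all $j\le d$ and $s\le t$, and it has $v(\tau)-v_d(t)=\epsilon(t-\tau)+O(\epsilon^2)$. Give it the weight, asymptotic to $\ell/\epsilon$, for which $\tot{v_d(t)}=\tot{v(\tau)}$ holds over all classes.

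Define the cache sizes by (\ref{e:size}), with $t_{d+1}=t$. We obtain an instance with the chosen characteristic times, in which $\tau$ is the stand-alone time of the last cache. As $\epsilon\to0$, the new class adds $\ell$ to the request rate and to every miss rate. This limit is always taken first below. For $d=1$ and $t_1<\tau$ we have $C_1<C_2$ automatically.

\medskip
{\bf\em Sharpness in Theorems~\ref{t:ren} and~\ref{t:deep}}. Fix $p\in(0,1)$, $L\ge4$ and a small $\eta>0$. Take one class of weight $1$. With probability $p$ its gap is uniform on $[1,1+\eta]$. Otherwise it is $L$ plus an exponential variable of mean $\eta^2$. Choose
\[
t_j=1+j\eta/d\quad(j\le d),\qquad\tau=L+\eta,\qquad t=L+1 .
\]
Every term of a hidden run lies in $[1,1+\eta]$. By (\ref{e:rep}) at depth $j-1$, with $t_0=1$,
\[
\lambda_{j-1}H_j=\lambda P(t_{j-1}<T\le t_j)\prod_{i<j}P(B_i=0)=\lambda_{j-1}\,p/d .
\]
So $H_j=p/d$. Put $K=K_1+\dots+K_d$; then $K\le B\le(1+\eta)K$. As $\eta\to0$, both $m(\tau)$ and $v(\tau)$ vanish, and $t-\tau\to1$.

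For $d=1$, in this limit,
\[
m(t_1)=\lambda(1-p),\qquad m_1(t)=\lambda(1-p)p,\qquad \ell=\lambda(1-p)E[(K-1)^+]=\lambda p^2 .
\]
After the Poisson class is added, $\bar M/M\to1/p$ and $R\to1-1/p+1/p^2$. As $p$ varies, these points fill the curve (\ref{e:ren}). Moreover $C_1\le t_1\Lambda$ and $C_2\ge1-o(1)$, while $\Lambda\to0$ as $L\to\infty$. So $C_1/C_2$ can be made to vanish.

For general $d$ take $L=4$. As $\eta\to0$, (\ref{e:rep}) gives in the limit
\[
m_d(t)\ge\lambda(1-p)P(K\ge1),\qquad \lambda(1-p)P(K\ge2)\le\ell\le\lambda E[(K-1)^+].
\]
As $d\to\infty$, $P(K\ge1)\to1-e^{-p}$, and
\[
E[(K-1)^+]=\frac{p}{1-p/d}-1+\Bigl(1-\frac pd\Bigr)^d\to p-1+e^{-p}\le\frac{p^2}2 .
\]
Finally let $p\to0$. The front caches have sizes at most $t_d\Lambda\to1/4$, and the last one has size at least $1-o(1)$, so it is the largest. We obtain $\mu\le(1+o(1))p^2/2$ and $\bar\mu\ge(1-o(1))p$. Together with (\ref{e:deep}), this gives $\bar\mu/\sqrt\mu\to\sqrt2$ along a diagonal sequence. \qed

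\medskip
{\bf\em Sharpness in Theorem~\ref{t:dfr}}. For a Poisson class, $\lambda_1=\lambda e^{-\lambda t_1}$, and (\ref{e:S}) gives
\begin{equation}\label{e:poi}
\hat m_1(s)=\lambda_1\hat S(s)=\frac{\lambda_1}{s+\lambda_1e^{-st_1}} .
\end{equation}
Fix $z>0$. Take one class of weight $1$ and rate $\beta\to\infty$, and choose $t_1=(\ln\beta)/\beta$, $\tau=\beta^{-1/4}$ and $t=z$. Then $\lambda_1=1$, while $m(\tau)$ and $v(\tau)$ tend to zero. By (\ref{e:poi}), $T_1$ converges in law to an exponential variable of mean $1$. Hence $m_1(z)\to e^{-z}$ and $v_1(z)=1-\int_0^zm_1\to e^{-z}$, so $\ell\to e^{-z}/z$. After the slow Poisson class is added, $\bar M/M\to1+z$ and $R\to1+ze^z$. \qed

\medskip
{\bf\em Proof of Proposition~\ref{p:irm}}. (a) As $C_1\to0$ we have $t_1\to0$, with $\tau$ fixed. By (\ref{e:S}), $S(s)=e^{-\lambda s}+O(t_1)$ uniformly in $s$. By (\ref{e:poi}), $S'(s)=-\lambda_1S(s-t_1)$ for $s>t_1$. The function $\varphi$ is supported on $[0,t_1]$ and has integral $\lambda t_1^2/2+O(t_1^3)$. So (\ref{e:D}) gives, uniformly in $s>2t_1$,
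\[
v_1(s)-v(s)=\tfrac12t_1^2\lambda^2e^{-\lambda s}+O(t_1^3),\qquad
m_1(s)-m(s)=\tfrac12t_1^2\lambda^3e^{-\lambda s}+O(t_1^3).
\]
The first expansion and (\ref{e:same}) yield $\delta=t_1^2\sigma_2/(2\sigma_1)+O(t_1^3)$. The second yields $\bar M-M=t_1^2\sigma_3/2-\delta\sigma_2+O(t_1^3)$, which is the stated formula. By the Cauchy--Schwarz inequality, $\sigma_1\sigma_3>\sigma_2^2$ unless all rates are equal.

(b) In the preceding sharpness example, include a further class of fixed weight $w$ and rate $\sqrt\beta$. For this class $m(\tau)\to0$, $v(\tau)\to0$ and $\lambda_1\to\infty$. By (\ref{e:poi}), the probability density $m_1$ concentrates at zero. Thus $v_1(z)\le v_1(z/2)\to0$ and $m_1(z)\le2v_1(z/2)/z\to0$. The limit $\bar M/M\to1+z$ is therefore unchanged. The class adds $w-o(1)$ to $C_2$, and at most $w\sqrt\beta\,t_1\to0$ to $C_1$, which tends to $1$. Both $z$ and $w$ are arbitrary. \qed

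\medskip
{\bf\em Sharpness in Theorem~\ref{t:det}}. For $a=1$, any sequence of distinct items gives equality. Let $a\ge2$ and $k=b-h+1$. Take disjoint lists $\mathsf P,\mathsf Q,\mathsf U$ of distinct items, with
\[
|\mathsf P|=|\mathsf Q|=a-1,\qquad|\mathsf U|=h-k-2(a-1)\ge0 .
\]
Alternate the rounds $\mathsf P(\mathsf c\,\mathsf P)^k\mathsf U$ and $\mathsf Q(\mathsf c\,\mathsf Q)^k\mathsf U$, where each $\mathsf c$ is a new item. Disregard the first two rounds.

There are $h-k$ recurring items, and at most $k$ new items separate two consecutive requests for any of them. So the $h$-slot cache misses only the $k$ new items of each round.

In the front cache, the repetitions of $\mathsf P$ or $\mathsf Q$ within a round hit, because $a-1$ other items intervene. The first copy misses, because $h-1\ge a$ items intervene. Each item of $\mathsf U$ misses, because $(|\mathsf U|-1)+(a-1)+k\ge a$ items intervene.

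The back cache thus sees $\mathsf P\,\mathsf c^k\,\mathsf U\,\mathsf Q\,\mathsf c^k\,\mathsf U\cdots$. There, two consecutive requests for an item of $\mathsf P$ or $\mathsf Q$ are separated by $(h-k-1)+2k=b$ other items, so they all miss. The origin receives at least $k+a-1$ requests per round, and $\bar Q/Q_h\to1+(a-1)/k$. \qed

\end{document}
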